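# An Elementary Approach for Deriving the Error Bounds of Disturbance Observer Based Dynamic Surface Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rayguru and Kar used contraction theory to bound the filter, observer and steady state errors of a dynamic surface control (DSC) law. This paper gives a short direct proof of their main theorem. As in their argument, the trajectory is assumed to remain in a compact region, and the virtual controls and disturbances have bounded rates. The filter and observer errors, measured in the maximum norm, are integrated exactly. For tuning functions that vanish at zero, one energy inequality then gives the steady state bound with no contraction hypothesis. If a uniformly conditioned contraction metric is given, variation of constants yields the bound with exactly the original constant. Their transient bound follows when the observer is at least as fast as the filter. In the opposite case we show that it is false and prove it with the correct exponent.

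## I. Introduction

Backstepping stabilizes a strict feedback system through a chain of virtual controls, each of which must be differentiated [2]. DSC, introduced in [3], obtains these derivatives from first order filters. Observer based and adaptive variants appear in [4], [5], and singular perturbation analyses of filtered designs appear in [6], [7].

Rayguru and Kar [1] combine DSC with a disturbance observer. Their main result, [1, Theorem 2], bounds the errors in terms of the design parameters without requiring the filter parameter to be small. The proof follows the contraction approach of [8], [9]. It computes a matrix measure and builds two virtual systems. It also rests on four quoted lemmas, concerning equilibria, robustness, partial contraction and the contraction of backstepping.

Later work offers general tools for such estimates. Equilibrium tracking in a fixed norm is derived in [10, Theorem 2] from an auxiliary system and an incremental input-to-state stability theorem. Two time scale bounds are proved in [11] under a restriction on the time scale parameter. Robustness in state dependent metrics is treated in [12] with virtual systems and path integrals.

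In this paper we show that this machinery can be omitted. The filter and observer errors satisfy decoupled scalar linear equations. The backstepping error tends to zero, so it suffices to estimate the length of the DSC error, and the coupling terms cancel in the derivative of that length. These two steps need no Jacobian, and they cover the identity metric, which is the only metric exhibited in [1]. A short third step covers every other metric.

The individual tools are classical. The cancellation is standard in backstepping [2], and the first order error estimate is standard for disturbance observers [13]. The third step uses the formula of Alekseev [14], which Brauer [15] applied to perturbed stability problems. We rederive it below. Our contribution is the reduction of [1, Theorem 2] to these computations, together with the corrections that its statement needs.

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\|\cdot\|_\infty$ is the maximum norm or its induced matrix norm. All upper limits are taken as $t\to\infty$.

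### A. Prerequisites

*Lemma-1:* If $a>0$ and $g\ge0$ is bounded and measurable, then
$$\limsup\int_0^t e^{-a(t-s)}g(s)\,ds\le \frac{\limsup g}{a}.$$

*Proof:* For fixed $T$, the integral over $[0,T]$ tends to zero, and the rest is at most $\sup_{s\ge T}g(s)/a$. Let $T\to\infty$. $\diamond$

The remainder of this subsection is needed only for general metrics. Let $\dot y=H(t,y)$ be a $C^1$ system with Jacobian $J=\partial H/\partial y$. Write $\phi(t,s,p)$ for the value at time $t$ of the solution with $y(s)=p$. We use one textbook fact [16, Ch. V]: $\phi$ is $C^1$, and $\Phi=\partial\phi/\partial p$ satisfies $\partial_t\Phi=J(t,\phi)\Phi$, with $\Phi=I$ at $t=s$.

*Definition-1:* Let $\Omega$ be a convex set, possibly all of $R^n$, such that solutions starting in $\Omega$ exist and stay there for all later times. The system is *contracting* on $\Omega$ with rate $\lambda_z>0$ in a nonsingular $C^1$ metric $\Theta(t,y)$ if $M=\Theta^T\Theta$ satisfies
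$$\dot M+MJ+J^TM\le-2\lambda_zM \tag{1}$$
along these solutions. The *condition number* of the metric is $C_z=\sup\|\Theta\|\cdot\sup\|\Theta^{-1}\|$, which is required to be finite.

For a constant metric, $C_z$ is the usual condition number. In general the two suprema must be taken separately. Otherwise, multiplying $\Theta$ by $e^{-Nt}$ would raise the rate arbitrarily at no cost.

## II. System Description

The plant is
$$\dot x_i=f_i+b_ix_{i+1}+d_i,\qquad 1\le i\le n,\qquad x_{n+1}=u, \tag{2}$$
where $f_i$ and $b_i>0$ are smooth functions of $x_1,\dots,x_i$. The output $x_1$ is to follow a reference $x_d$.

*Assumption 1:* The reference $x_d$ is smooth and bounded, with bounded derivatives.

*Assumption 2:* Each $d_i$ is absolutely continuous, with $|\dot d_i|\le c_1$.

Assumption 2 includes the model $\dot d_i=\Xi(d_i)$, $|\Xi|\le c_1$, of [1].

### A. Backstepping Design

Fix smooth tuning functions $\chi_i$ with $\chi_i'>0$. For $d=0$, backstepping sets $\alpha_1=x_d$, $z_i=x_i-\alpha_i$ and $u=\alpha_{n+1}$, where
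$$b_i\alpha_{i+1}=-f_i-\chi_i(z_i)-b_{i-1}z_{i-1}+\dot\alpha_i,\qquad b_0z_0:=0. \tag{3}$$
Substitution in (2) gives
$$\dot z=-\chi(z)+S(x)z. \tag{4}$$
Here $\chi(z)$ has entries $\chi_i(z_i)$, and the only nonzero entries of $S$ are $S_{i,i+1}=b_i=-S_{i+1,i}$. In particular,
$$z^TS(x)z=0\quad\text{for all }x,z. \tag{5}$$
Zero error is an equilibrium of (4) exactly when $\chi(0)=0$, as it is for the choice $\chi_i(s)=k_cs$ proposed in [1].

## III. Dynamic Surface Control

The DSC law sets $\alpha_{1f}=x_d$, $z_i=x_i-\alpha_{if}$ and $u=\alpha_{n+1}$, where
$$b_i\alpha_{i+1}=-f_i-\chi_i(z_i)-b_{i-1}z_{i-1}+\dot\alpha_{if}-\hat d_i,\qquad 1\le i\le n, \tag{6}$$
$$\mu\dot\alpha_{if}=\alpha_i-\alpha_{if},\qquad \alpha_{if}(0)=\alpha_i(0),\qquad 2\le i\le n. \tag{7}$$
The filter parameter satisfies $0<\mu\le1$.

### A. High Gain Disturbance Observer

For a gain $k=1/\epsilon$ with $0<\epsilon\le1$, let $\hat d_i=\xi_i+kx_i$ and $\dot\xi_i=-k(\hat d_i+f_i+b_ix_{i+1})$. Then (2) gives
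$$\epsilon\dot{\hat d}_i=d_i-\hat d_i. \tag{8}$$
This is the observer equation analyzed in [1]. Here and in (9a) below, sign misprints in [1, (13), (14)] have been corrected.

## IV. Problem Description

Put $\alpha=(\alpha_2,\dots,\alpha_n)$ and $\alpha_f=(\alpha_{2f},\dots,\alpha_{nf})$, and define
$$v=(\alpha_f,\hat d),\qquad v_{ds}=(\alpha,d),\qquad \tilde v=v-v_{ds}.$$
Substituting $x_{i+1}=z_{i+1}+\alpha_{(i+1)f}$ for $i<n$ in (2), and using (6)–(8), we obtain the closed loop
$$\dot z=-\chi(z)+S(x)z+B(x)(\alpha_f-\alpha)-(\hat d-d), \tag{9a}$$
$$\dot{\tilde v}=-D\tilde v-\dot v_{ds}. \tag{9b}$$
Here $D=\mathrm{diag}(\mu^{-1}I_{n-1},\epsilon^{-1}I_n)$, and $B$ is $\mathrm{diag}(b_1,\dots,b_{n-1})$ with a zero row appended.

*Assumption 3:* For all $t\ge0$, the solution under study has $(z,\alpha_f)$ in a compact set $B_z\times B_\alpha$ and satisfies $\|\dot\alpha\|\le c_3$.

This is the hypothesis used in [1], where $\dot\alpha$ is written $(\partial\alpha_{des}/\partial z)\dot z$ (see [1, (19)]), and bounds valid inside $B_z\times B_\alpha$ are applied for all time. Section V shows that the derivative must be the total one, and that confinement to the set does not follow from the other hypotheses.

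As in [1], regard $\alpha(t)$ and $d(t)$ as given signals. Since $x=z+(x_d,\alpha_f)$, the right side of (9a) is then a function $F(t,z,v)$. The *reduced system* is
$$\dot z_r=F_r(t,z_r):=F(t,z_r,v_{ds}(t)). \tag{10}$$
It is $C^1$ and has the form (4). Let $L_v$ be a Lipschitz constant of $F$ in $v$, so that along the solution
$$\dot z=F_r(t,z)+w,\qquad \|w\|\le L_v\|\tilde v\|_\infty. \tag{11}$$
Such a constant exists. Indeed, $\hat d$ enters (9a) additively, and the other terms are smooth in the bounded quantities $z$, $\alpha_f$, $x_d$ and $\alpha$. Boundedness of $\alpha$ follows from (14) below, whose proof does not use $L_v$.

With $\kappa=\epsilon/\mu$ and $c=\max(c_1,c_3)$, the two conclusions of [1, Theorem 2], numbered (32) and (36) there, read
$$\|\tilde v(t)\|_\infty\le e^{-t/\mu}\|\tilde v(0)\|_\infty+c, \tag{12}$$
$$\limsup\|z-z_r\|\le\frac{\mu\,C_zL_vc}{\lambda_z\,|\max(-1,-1/\kappa)|}. \tag{13}$$
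The constants $C_z$ and $\lambda_z$ belong to a contraction metric for (10). We write an upper limit because the limit need not exist. We measure $\tilde v$ in the maximum norm, because [1] computes its matrix measure in that norm, and its estimate of $\dot v_{ds}$ by $c$ is valid in that norm.

### A. DSC With Disturbance Observer

**Theorem 1:** Let Assumptions 1–3 hold, and put $\tau=\max(\mu,\epsilon)$ and $c=\max(c_1,c_3)$.

(a) For all $t\ge0$,
$$\|\tilde v(t)\|_\infty\le e^{-t/\tau}\|\tilde v(0)\|_\infty+\tau c. \tag{14}$$

(b) Suppose $\chi(0)=0$. Then every solution $z_r$ of (10) or (4) tends to zero, and there is $\lambda>0$ with $y^T\chi(y)\ge\lambda\|y\|^2$ on $B_z$. For every such $\lambda$,
$$\limsup\|z-z_r\|=\limsup\|z\|\le\frac{\tau L_vc}{\lambda}. \tag{15}$$

(c) Whatever the value of $\chi(0)$, suppose (10) is contracting on a set $\Omega\supseteq B_z$ as in Definition-1. Then every solution $z_r$ of (10) starting in $\Omega$ satisfies
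$$\limsup\|z-z_r\|\le\frac{\tau C_zL_vc}{\lambda_z}. \tag{16}$$

**Proof:** (a) Integrating the diagonal linear equation (9b) gives
$$\tilde v(t)=e^{-Dt}\tilde v(0)-\int_0^te^{-D(t-s)}\dot v_{ds}(s)\,ds. \tag{17}$$
Since $\|e^{-Dt}\|_\infty=e^{-t/\tau}$ and $\|\dot v_{ds}\|_\infty\le c$, this proves (14). By (11), $w$ is therefore bounded and
$$\limsup\|w\|\le\tau L_vc. \tag{18}$$

(b) On any bounded interval, each $\chi_i'$ has a positive lower bound. By the mean value theorem, a constant $\lambda$ as stated thus exists for every compact set. From (5), (11) and $2z^Tw\le\lambda\|z\|^2+\|w\|^2/\lambda$,
$$\frac{d}{dt}\|z\|^2=-2z^T\chi(z)+2z^Tw\le-\lambda\|z\|^2+\frac{\|w\|^2}{\lambda}. \tag{19}$$
Multiply by $e^{\lambda t}$ and integrate. Lemma-1 and (18) give $\limsup\|z\|^2\le(\tau L_vc/\lambda)^2$.

The equality in (19) holds for $z_r$ with $w=0$, so $\|z_r\|$ is nonincreasing. Using the constant $\lambda$ of the ball of radius $\|z_r(0)\|$, we see that $z_r\to0$ exponentially. This proves (15).

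(c) Let $\phi$ be the flow of (10), and let $p\in\Omega$. For any vector $\delta_0$, (1) shows that $\delta=\Phi(t,s,p)\delta_0$ satisfies $\frac{d}{dt}(\delta^TM\delta)\le-2\lambda_z\delta^TM\delta$. Hence
$$\|\Phi(t,s,p)\|\le C_ze^{-\lambda_z(t-s)},\qquad t\ge s. \tag{20}$$
The endpoint $\phi(t,s,p)$ does not change when $(s,p)$ moves along a solution of (10), so $\partial_s\phi+\Phi F_r(s,p)=0$. By (11), it follows that $\frac{d}{ds}\phi(t,s,z(s))=\Phi(t,s,z(s))w(s)$. Integrating over $[0,t]$,
$$z(t)-\phi(t,0,z(0))=\int_0^t\Phi(t,s,z(s))\,w(s)\,ds. \tag{21}$$
By (18), (20) and Lemma-1, the norm of the right side has upper limit at most $\tau C_zL_vc/\lambda_z$. Finally, (20) on the segment from $z(0)$ to $z_r(0)$ gives $\phi(t,0,z(0))-z_r(t)\to0$. This proves (16). $\diamond$

**Note:** We have $\mu/|\max(-1,-1/\kappa)|=\mu\max(1,\kappa)=\tau$. Thus (16) is exactly (13), for every $\kappa>0$. If $\kappa\le1$, then $\tau=\mu$, and (14) is (12) with the offset improved from $c$ to $\mu c$. If $\kappa>1$, then (12) is false in general and the exponent in (14) is optimal, by Example 1.

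**Parameter Selection:** Take $\chi_i(s)=k_cs$, and let $\bar b$ bound $b_1,\dots,b_{n-1}$ along the solution. Inequality (19) also holds with $w$ replaced by the last two terms of (9a). Estimating the two blocks of (17) separately then gives
$$\limsup\|z\|\le\frac{\bar b\,\mu c_3+\sqrt n\,\epsilon c_1}{k_c}.$$
This separates the contributions of the filter and the observer. Here, as in (13), $c_3$ belongs to the chosen design and may change with $k_c$, $\mu$ and $\epsilon$.

**Remark 1:** Part (c) is unnecessary for the identity metric when $\chi(0)=0$. If (1) holds with $M=I$ on a convex set containing $0$ and $B_z$, then on that set
$$-y^T\chi(y)=y^TF_r(t,y)=\int_0^1y^TJ(t,\theta y)\,y\,d\theta\le-\lambda_z\|y\|^2.$$
So (15) with $\lambda=\lambda_z$ already gives (13). Part (b) also applies when contraction in the identity metric fails. This can happen for state dependent $b_i$, since $J_{11}=-\chi_1'(z_1)+b_1'(x_1)z_2$ may be positive.

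**Remark 2:** Since also $\|e^{-Dt}\|=e^{-t/\tau}$, the theorem and its proof hold unchanged with the Euclidean norm on $\tilde v$, provided $c$ bounds $\dot v_{ds}$ in that norm and $L_v$ refers to it. Moreover, applying Lemma-1 to (17) allows $c$ in (15) and (16) to be replaced by $\limsup\|\dot v_{ds}\|_\infty$. In the setting of (b) or (c), therefore, $z-z_r\to0$ whenever $\dot\alpha\to0$ and $\dot d\to0$.

## V. Analytical Examples

These examples are not used in the proof. They justify the points at which our statement differs from the printed one. Take
$$n=2,\quad f_1=ax_1,\quad f_2=0,\quad b_1=b_2=1,\quad \chi_i(s)=s,\quad d_1=\hat d_1=0.$$
Then $\alpha_2=-ax_1-z_1+\dot x_d$. With $\tilde\alpha=\alpha_{2f}-\alpha_2$, the closed loop is
$$\dot z_1=-z_1+z_2+\tilde\alpha,\qquad \dot z_2=-z_1-z_2-(\hat d_2-d_2),\qquad \dot{\tilde\alpha}=-\tilde\alpha/\mu-\dot\alpha_2.$$
For $a=-1$ we have $\alpha_2=x_d+\dot x_d$. The loop is then a stable linear system with bounded inputs, so Assumption 3 holds.

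*Example 1 (the exponent).* Let $a=-1$, $x_d=d_2=0$ and $\hat d_2(0)=1$. Then $\|\tilde v(t)\|_\infty=\|\tilde v(t)\|=e^{-t/\epsilon}$, and all positive $c_1,c_3$ are admissible. If $\epsilon>\mu$, then (12) fails at $t=1$ as soon as $c<e^{-1/\epsilon}-e^{-1/\mu}$. The same argument excludes every rate larger than $1/\tau$.

*Example 2 (the derivative and the norm).* Let $a=-1$ and $x_d=(\sin t)/\sqrt2$. Then $\alpha_2=\sin(t+\pi/4)$, so we may take $c_3=1$. The error $\tilde\alpha$ approaches a sinusoid of amplitude $\mu/\sqrt{1+\mu^2}$.

With $d_2=\hat d_2=0$, the state $z$ approaches a nonzero periodic solution, while $z_r\to0$. Yet $\partial\alpha_2/\partial z=0$. Hence (13) would be false if $c_3$ bounded only the part of $\dot\alpha$ due to $z$. This also shows that the exact disturbance free recovery asserted in [1, Theorem 1] can fail for every $\mu>0$.

With $d_2=1+t$ and $\mu=\epsilon=1$ instead, we have $c=1$ and $\hat d_2-d_2\to-1$. Thus $\limsup\|\tilde v\|=\sqrt{3/2}>c$, and (12) would be false in the Euclidean norm.

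*Example 3 (confinement).* Let $x_d=d_2=\hat d_2=0$ and $a>1+1/\mu$. Then
$$\dot{\tilde\alpha}=-\tilde\alpha/\mu+(a+1)(-z_1+z_2+\tilde\alpha).$$
The linear system in $(z_1,z_2,\tilde\alpha)$ has trace $a-1-1/\mu>0$. The initial states of its bounded solutions therefore form a proper invariant subspace of $R^3$. The plane $\tilde\alpha=0$ is not invariant, so it is not contained in that subspace. Some solution initialized as in (7) is thus unbounded, although $F$ and $\dot\alpha$ are bounded on every compact set.

## VI. Conclusion

For trajectories that remain in a compact region with bounded virtual control and disturbance rates, the error bounds of disturbance observer based DSC have a direct proof. One linear integration bounds the filter and observer errors. One energy inequality bounds the tracking error when $\chi(0)=0$, and variation of constants gives the constant of [1] for any uniformly conditioned contraction metric. The transient of the filter and observer errors is governed by the slower of the two.
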